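\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\title{On the intermediate dimension in\\ Bernoulli Dvoretzky-Milman embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many random vertices of the cube $\{-1,1\}^n$ are needed for their span to contain a $d$-dimensional, $(1+\eps)$-Euclidean section of a convex body? For large $n$ and the worst body of critical dimension $d^\ast\geq n/3$, we show that this number is of order $d/\sqrt\eps$ if $d^{-2}\leq\eps\leq 1/2$, stays of order $d^2$ if $d^{-3}\leq\eps\leq d^{-2}$, and is of order $d/\eps^{1/3}$ if $d^{-6}\leq\eps\leq d^{-3}$. We determine its logarithm up to absolute factors for all $d\geq2$ and $\eps\leq1/2$; for fixed $d$ the number is only polylogarithmic in $1/\eps$. The upper bounds are attained by a Bernoulli matrix composed with a fixed isometry. They extend to arbitrary normed spaces, in the range $d\leq c\eps^2d^\ast/\log(1/\eps)$, at the cost of a factor $\log^2(en/d^\ast)$.
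\end{abstract}

\section{Introduction}

Milman's form of Dvoretzky's theorem finds almost Euclidean subspaces by drawing them at random. Let $K$ be the unit ball of a norm $\|\cdot\|$ on $\R^n$ and let $G$ be a standard gaussian vector. The \emph{critical dimension} of $K$ is
\[
d^\ast(K)=\left(\frac{\E\|G\|}{\mathcal R}\right)^2,\qquad\text{where }\ \mathcal R=\sup_{z\in S^{n-1}}\|z\|,
\]
and it never exceeds $n$. If $A$ is an $n\times d$ gaussian matrix and $d\leq c\eps^2d^\ast(K)$, then with high probability $\|Au\|=(1\pm\eps)\E\|G\|$ for all $u\in S^{d-1}$, see \cite{Mil,Gor}.

A matrix of random signs cannot take the place of $A$. It does produce isomorphically Euclidean sections of $\ell_1^n$ (see \cite{AFMS} and the references there), but in $\ell_\infty^n$ it fails even in the isomorphic sense. Mendelson \cite{Men} overcame this by factoring through an intermediate space $\R^m$, and Bartl and Mendelson \cite{BM} made the construction almost isometric. Throughout this article,
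\[
D\colon\R^m\to\R^n
\]
is the matrix whose entries are independent symmetric signs. For this matrix, the main theorem of \cite{BM} says the following. Let $\Gamma\colon\R^d\to\R^m$ have suitable independent, rotation invariant rows. If $d^\ast(K)\geq c\log n$, $m\sim(d^\ast(K))^4$ and $d\leq c\eps^2d^\ast(K)/\log(1/\eps)$, then there is $\Lambda\sim\E\|G\|$ for which, with high probability,
\begin{equation}\label{eq:DM}
\sup_{u\in S^{d-1}}\left|\frac{\|D\Gamma u\|}{\Lambda}-1\right|\leq\eps .
\end{equation}

As is pointed out in \cite{BM}, the resulting section lies in the span of $m$ random vertices of the cube. Their number is at least of order $d^4/\eps^8$, whereas $d$ gaussian vectors would do. We ask how many vertices are really needed if one is free to choose $\Gamma$ in the best possible way.

To separate the roles of $d$ and $\eps$ from that of $n$, consider first bodies whose critical dimension is proportional to $n$. Call a subspace $Y\subset\R^n$ \emph{$(1+\eps)$-Euclidean} if there is a quadratic form $q$ with $q(z)\leq\|z\|^2\leq(1+\eps)^2q(z)$ on $Y$.

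\begin{Definition}
For $d\geq2$ and $0<\eps\leq1/2$, let $m(d,\eps)$ be the smallest $m$ with the following property. For all sufficiently large $n$ and every norm on $\R^n$ with $d^\ast(K)\geq n/3$, with probability at least $1/2$ the space $D\R^m$ contains a $d$-dimensional, $(1+\eps)$-Euclidean subspace.
\end{Definition}

It turns out that $m(d,\eps)$ does not follow a single power law. Here and below, $\sim$ denotes equivalence up to absolute constants.

\begin{tcolorbox}
\begin{Theorem}\label{thm:main}
For every $d\geq2$,
\begin{equation}\label{eq:stairs}
m(d,\eps)\sim
\begin{cases}
d\,\eps^{-1/2}&\text{if } d^{-2}\leq\eps\leq1/2,\\
d^2&\text{if } d^{-3}\leq\eps\leq d^{-2},\\
d\,\eps^{-1/3}&\text{if } d^{-6}\leq\eps\leq d^{-3}.
\end{cases}
\end{equation}
Moreover, for every $0<\eps\leq1/2$, with the minimum taken over integers,
\begin{equation}\label{eq:global}
\log m(d,\eps)\sim\min_{r\geq2}\left\{\log\binom{d+r}{r}+\frac{\log(1/\eps)}{r}\right\}.
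\end{equation}
\end{Theorem}
\end{tcolorbox}

Thus, once there are about $d^2$ vertices, multiplying their number by a constant improves the accuracy by a factor of $d$. The right hand side of \eqref{eq:global} is of order $\log d+\sqrt{\log d\cdot\log(1/\eps)}$ when $\log(1/\eps)\leq d$, and of order $d\log\log(1/\eps)$ when $\log(1/\eps)\geq d^3$. In particular, for fixed $d$ and small $\eps$,
\[
\log^{cd}(1/\eps)\leq m(d,\eps)\leq\log^{Cd}(1/\eps).
\]

Both halves of Theorem \ref{thm:main} hold in a stronger form. In the upper bound, $\Gamma$ is a deterministic matrix that depends on neither $D$ nor the norm, and there is no need for $d^\ast(K)$ to be proportional to $n$.

\begin{Theorem}\label{thm:upper}
There are absolute constants $c,C>0$ for which the following holds. Let $d\geq2$, $0<\eps\leq1/2$ and $\ell\geq1$, and suppose that $m$ satisfies one of
\begin{enumerate}
\item[(a)] $m\geq C\left(\ell d\,\eps^{-1/2}+\ell^2\eps^{-1}\right)$;
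\item[(b)] $m\geq C\left(d^2+\ell d\,\eps^{-1/3}+\ell^{3/2}\eps^{-1/2}\right)$;
\item[(c)] $m\geq Cr^{13}\big(\binom{d+2r}{2r}^2+\ell^2\eps^{-2/r}\big)$ for some integer $r\geq2$.
\end{enumerate}
Then there is a linear isometry $\Gamma\colon\ell_2^d\to\ell_2^m$ such that for every $n$ and every norm on $\R^n$ with
\[
\log\left(\frac{en}{d^\ast(K)}\right)\leq\ell\qquad\text{and}\qquad d\leq c\frac{\eps^2}{\log(1/\eps)}d^\ast(K),
\]
there is $\Lambda\sim\E\|G\|$ for which \eqref{eq:DM} holds with probability at least $1-2\exp(-c\eps^2d^\ast(K))$.
\end{Theorem}

The range of $d$ and the probability are those of \cite{BM}. The lower bound, in turn, is witnessed by a single, nearly Euclidean norm, and it applies to all subspaces of the span at once. Set
\[
W(d,r)=\prod_{j=0}^{r-1}\frac{d+2j}{2j+1},
\]
so that $1/W(d,r)$ is the average of $u_1^{2r}$ over $S^{d-1}$.

\begin{Theorem}\label{thm:lower}
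There are absolute constants $c,C>0$ for which the following holds. For all integers $r,n\geq2$ there is a norm on $\R^n$ with $0.9\|z\|_2\leq\|z\|\leq1.1\|z\|_2$ such that whenever
\[
2\leq d\leq m\leq\frac{W(d,r)}{6}\qquad\text{and}\qquad0<\eps\leq\left(\frac{cd}{rm}\right)^r,
\]
the probability that $D\R^m$ contains a $d$-dimensional, $(1+\eps)$-Euclidean subspace is at most $C\eps^{-1}\sqrt{m/n}$. For a fixed linear map $\Gamma\colon\R^d\to\R^m$, the probability that $D\Gamma\R^d$ is such a subspace is at most $C\eps^{-1}\sqrt{d/n}$.
\end{Theorem}

The last assertion shows that the obstruction is already present when $d$ is a small multiple of $\eps^2d^\ast(K)$.

\begin{Remark}
Two natural approaches cannot give Theorem \ref{thm:upper}. First, a matrix $\Gamma$ with independent rows is not an exact isometry. Even for gaussian rows its singular values spread over an interval of length about $\sqrt{d/m}$, so \eqref{eq:DM} calls for $m\geq cd/\eps^2$. Second, one may try to compare $D\Gamma u$ with $G$ by a central limit theorem. Strong results of this kind, valid for all norms, were recently proved for log-concave summands by Brazitikos \cite{Bra}. For signs, however, \eqref{eq:DM} with $\Lambda=\E\|G\|$ forces $m\geq c/\eps$ (see Remark \ref{rem:CLT}). Hence, when $\eps$ is much smaller than $d^{-2}$, the norms $\|D\Gamma u\|$ have to be much closer to one another than they are to their gaussian counterpart.
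\end{Remark}

\begin{Remark}
We do not determine the exact order of $m(d,\eps)$ for $\eps<d^{-6}$. To match Theorem \ref{thm:lower} for $r\geq4$, our method would need designs of strength $2r-2$ with $O_r(d^{r-1})$ points; see \cite{Dil} for that problem. We also make no claim that the powers of $\ell$ in Theorem \ref{thm:upper} are optimal. Some dependence on $\ell$ is needed: since $\|Dx\|_\infty\leq\sqrt m\|x\|_2$, having $\Lambda\sim\E\|G\|_\infty$ requires $m\geq c\log n$.
\end{Remark}

\begin{Example}
For $d=2$ the construction is explicit. Let $r=1+\lceil\log(1/\eps)\rceil$, $J=4r+1$ and $N=\lceil C\ell^2r^{12}\rceil$. Up to a common normalizing factor, the rows of $\Gamma$ are
\[
2^{k/J}\left(\cos\frac{2\pi i}{N},\ \sin\frac{2\pi i}{N}\right),\qquad0\leq i<N,\quad0\leq k<J.
\]
The proof of Theorem \ref{thm:upper} shows that its conclusion holds for this $\Gamma$, and $m\sim\ell^2\log^{13}(1/\eps)$.
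\end{Example}

Let us describe the mechanism. For $x\in\R^m$, the coordinates of $Dx$ are independent copies of $S_x=\sum_ix_i\sigma_i$, where the $\sigma_i$ are independent symmetric signs. In \cite{BM}, $\E\|Dx\|$ is almost constant on $\Gamma S^{d-1}$ because any two points of that set are almost permutations of each other. We use a different kind of invariance. The cumulant of $S_x$ of order $2j$ is a nonzero multiple of $\|x\|_{2j}^{2j}$. If the rows of $\Gamma$ form a design, the cumulants of order less than $2r$ are therefore \emph{exactly} constant on $\Gamma S^{d-1}$, and we show that the oscillation of $\E\|Dx\|$ is then controlled by $\|x\|_{2r}^{2r}$, for every norm. Conversely, a suitable norm reads off $\|x\|_{2r}^{2r}$ from $Dx$, and this quantity has to oscillate by about $(d/m)^r$ as long as $m$ is small compared with $d^r$.

Several of the ingredients are classical. The link between designs and isometric copies of $\ell_2^d$ in $\ell_{2j}^m$ is developed in \cite{LV,Kon}. That Diophantine properties of the coefficients remove lattice effects from weighted sums was shown by Klartag and Sodin \cite{KS}; see also Bobkov \cite{Bob}. Lemma \ref{lem:welch} is a relative of the Welch bound \cite{Wel}. Finally, the reduction in Section \ref{sec:reduction} follows the scheme of \cite{BM}.

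\section{Preliminaries and a reduction step}

The letters $c,C,c_0,C_1,\dots$ denote positive absolute constants; in particular, they do not depend on $r$. The values of $c$ and $C$ may change from one occurrence to the next. We write $a_+=\max\{a,0\}$, and $g$ is a standard gaussian variable.

\subsection{Preliminaries}

Fix a norm on $\R^n$ and a number $\ell\geq\log(en/d^\ast(K))\geq1$. For a real random variable $U$ with independent copies $U_1,\dots,U_n$, put
\[
\cE(U)=\frac{\E\|(U_1,\dots,U_n)\|}{\E\|G\|}.
\]
Thus $\cE$ is a norm on integrable random variables, $\cE(g)=1$, and $\cE(S_x)=\E\|Dx\|/\E\|G\|$. We use the following standard facts.

\begin{enumerate}
\item[(F1)] $\cE(U)\leq e^{\ell/2}\|U\|_{L_2}$. Indeed, $\|\cdot\|\leq\mathcal R\|\cdot\|_2$ and $\mathcal R\sqrt n\leq e^{\ell/2}\E\|G\|$.
\item[(F2)] If $U,V$ are symmetric, $L\geq1$, and $\PP(|U|>t)\leq L\,\PP(|V|>t)$ for all $t>0$, then $\cE(U)\leq L\,\cE(V)$; see \cite[Lemma 4.6]{LT}.
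\item[(F3)] If $U,V$ are symmetric and $\E(U-t)_+\leq\E(V-t)_+$ for all $t\geq0$, then $\cE(U)\leq\cE(V)$. Indeed, by symmetry the hypothesis extends to all real $t$. Hence $\E f(U)\leq\E f(V)$ for every convex $f$ (see \cite[Theorem 3.A.1]{SS}), and one replaces the coordinates one at a time.
\item[(F4)] For $x\in S^{m-1}$ we have $\PP(|S_x|>t)\leq2e^{-t^2/2}$, $\|S_x\|_{L_p}\leq\sqrt p$ for $p\geq2$, and $\cE(S_x)\leq\sqrt{\pi/2}$. The last bound follows from Jensen's inequality by viewing $D$ as the matrix of signs of a gaussian matrix.
\item[(F5)] For $x\in S^{m-1}$ and $t>0$,
\[
\PP\left(\big|\|Dx\|-\E\|Dx\|\big|>t\right)\leq2\exp(-ct^2/\mathcal R^2).
\]
This is Talagrand's inequality for convex Lipschitz functions of bounded independent variables (see \cite[Chapter 4]{Led}), since $D\mapsto\|Dx\|$ is convex and $\mathcal R$-Lipschitz in the Hilbert-Schmidt norm.
\end{enumerate}

\subsection{A reduction step}\label{sec:reduction}

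\begin{Definition}
Let $r\geq2$ be an integer and $0<\rho\leq1$. A linear isometry $\Gamma\colon\ell_2^d\to\ell_2^m$ is \emph{$(r,\rho)$-good} if
\begin{enumerate}
\item[(G1)] for every integer $1\leq j<r$, the function $\|x\|_{2j}$ is constant on $\Gamma S^{d-1}$;
\item[(G2)] $\|x\|_{2r}\leq\rho$ for every $x\in\Gamma S^{d-1}$;
\item[(G3)] for every $x\in\Gamma S^{d-1}$ and $|\xi|\leq\rho^{-2r}$,
\[
\sum_{i=1}^m\sin^2(\xi x_i)\geq\frac13\min\left\{\xi^2,\frac{1}{5r\rho}\right\}.
\]
\end{enumerate}
\end{Definition}

Theorem \ref{thm:upper} rests on two statements, which are proved in Sections \ref{sec:good} and \ref{sec:exp}.

\begin{Proposition}\label{prop:good}
Let $d,r\geq2$ and $0<\rho\leq1$. An $(r,\rho)$-good isometry $\Gamma\colon\ell_2^d\to\ell_2^m$ exists if
\begin{enumerate}
\item[(i)] $r\in\{2,3\}$ and $m\geq C\left(d^{r-1}+d\rho^{-2}+\rho^{-2r/(r-1)}\right)$; or if
\item[(ii)] $m\geq Cr^3\big(\binom{d+2r}{2r}^2+\rho^{-4}\big)$.
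\end{enumerate}
\end{Proposition}

\begin{Theorem}\label{thm:exp}
There are absolute constants $c_1,c_2,C_1$ such that if $\Gamma$ is $(r,\rho)$-good and $\rho^2\ell\leq c_1$, then for all $x,y\in\Gamma S^{d-1}$,
\begin{equation}\label{eq:exp-lower}
\cE(S_y)\geq c_2
\end{equation}
and
\begin{equation}\label{eq:exp-osc}
|\cE(S_x)-\cE(S_y)|\leq\left(C_1r^5\rho^2\ell\right)^r.
\end{equation}
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $r=2$ in case (a) and $r=3$ in case (b). In all three cases set
\[
\rho^2=c_3\frac{\eps^{1/r}}{r^5\ell},
\]
where $c_3\leq\min\{1,c_1\}$ is so small that the right hand side of \eqref{eq:exp-osc} is at most $c_2\eps/16$. With this $\rho$, each of (a) and (b) implies condition (i) of Proposition \ref{prop:good}, and (c) implies condition (ii). Let $\Gamma$ be the resulting $(r,\rho)$-good isometry.

Fix $y\in\Gamma S^{d-1}$ and put $\Lambda=\E\|Dy\|$. By \eqref{eq:exp-lower} and (F4) we have $\Lambda\sim\E\|G\|$, and by \eqref{eq:exp-osc}, $|\E\|D\Gamma u\|-\Lambda|\leq\eps\Lambda/16$ for every $u\in S^{d-1}$. Take an $(\eps/8)$-net of $S^{d-1}$ with at most $(24/\eps)^d\leq\eps^{-6d}$ points. By (F5), the union bound and the assumption on $d$, with probability at least $1-2\exp(-c\eps^2d^\ast(K))$, every $u$ in the net satisfies
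\[
\big|\|D\Gamma u\|-\Lambda\big|\leq\eps\Lambda/8 .
\]
On this event, $B=\sup_{u\in S^{d-1}}\|D\Gamma u\|$ satisfies $B\leq(1+\eps/8)\Lambda+\eps B/8$, and so $B\leq2\Lambda$. Hence $|\|D\Gamma u\|-\Lambda|\leq\eps\Lambda/8+\eps B/8\leq\eps\Lambda$ on the whole sphere.
\end{proof}

\section{Good isometries exist---proof of Proposition \ref{prop:good}}\label{sec:good}

We first construct isometries that satisfy (G1) and (G2). Then we show that (G3) can be added at the cost of a factor $4r+1$ in the number of rows. Appending zero rows affects none of the three conditions, so it suffices to use at most $m$ rows.

\subsection{Conditions (G1) and (G2)}

\noindent\underline{\bf Case (ii).}
A theorem of Kane \cite[Theorem 10]{Kan}, applied to the sphere, states the following. Let $M$ be the dimension of the space of mean-zero polynomials of degree at most $2r$ on $S^{d-1}$. For every $N>M(M-1)$ there are $v_1,\dots,v_N\in S^{d-1}$ over which every polynomial of degree at most $2r$ has the same average as over $S^{d-1}$.

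As $M\leq\binom{d+2r}{2r}$, we may take $N=\binom{d+2r}{2r}^2+\lceil4r^2\rho^{-4}\rceil$. Set $Vu=\sqrt{d/N}\,(\inr{v_i,u})_{i=1}^N$. For $u\in S^{d-1}$ and $1\leq j\leq r$,
\[
\|Vu\|_{2j}^{2j}=\frac{N^{1-j}d^j}{W(d,j)}.
\]
Thus $V$ is an isometry satisfying (G1). Since $W(d,r)\geq(d/2r)^r$, we also have $\|Vu\|_{2r}^2\leq2rN^{-1/2}\leq\rho^2$, which is (G2).

\medskip
\noindent\underline{\bf Case (i).}
We start from an isometry $V\colon\ell_2^d\to\ell_2^N$ with $d^{r-1}\leq N\leq5d^{r-1}$ that satisfies (G1) and
\begin{equation}\label{eq:base}
\max_{u\in S^{d-1}}\|Vu\|_{2r}\leq C\sqrt{\frac dN},\qquad
a:=\int_{S^{d-1}}\|Vu\|_{2r}\,du\leq C\sqrt{\frac dN}\,d^{-1/(2r)},
\end{equation}
where $du$ is the uniform probability measure. For $r=2$ the identity will do.

For $r=3$ we use a variant of the known designs of strength four (see \cite{Kon} and \cite[Proposition 2.11]{Dil}). Let $q$ be a power of two with $d<q\leq2d$. The dual of the double-error-correcting BCH code \cite{MS} gives a list of $q^2$ vectors $v\in\{-1,1\}^d$ whose coordinates are $4$-wise independent symmetric signs under the uniform distribution on the list. For $u\in S^{d-1}$,
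\[
\sum_v\inr{v,u}^2=q^2,\qquad\sum_v\inr{v,u}^4=q^2\left(3-2\|u\|_4^4\right).
\]
Add the $d$ vectors $(2q^2)^{1/4}e_j$ to the list, divide all vectors by $(q^2+\sqrt2q)^{1/2}$, and take the results as the rows of $V$. Then $V$ is an isometry with $N=q^2+d$ rows, each of squared length at most $2/d$, and
\[
\|Vu\|_4^4=\frac{3q^2}{(q^2+\sqrt2q)^2}\leq\frac3{d^2}.
\]
Consequently $\|Vu\|_6^6\leq6d^{-3}$, while the average of $\|Vu\|_6^6$ is at most $N(2/d)^3/W(d,3)\leq Cd^{-4}$. This proves \eqref{eq:base}.

Next, let $1\leq k\leq d$, let $O_1,\dots,O_k$ be independent Haar distributed orthogonal matrices, and set
\[
V_ku=k^{-1/2}(VO_1u,\dots,VO_ku)\in\R^{kN}.
\]
This is again an isometry satisfying (G1). Fix $u\in S^{d-1}$. By \eqref{eq:base}, the function $\|V\cdot\|_{2r}$ is $C\sqrt{d/N}$-Lipschitz. Concentration on the sphere therefore shows that the independent variables $\eta_i=\sqrt N(\|VO_iu\|_{2r}-a)_+$ satisfy $\E\exp(c\eta_i^2)\leq2$. Since $k\leq d$, Markov's inequality gives $\sum_i\eta_i^2\leq Cd$ outside an event of probability less than $5^{-d}$. In that case,
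\[
\|V_ku\|_{2r}\leq k^{-1/2}\left(k^{1/(2r)}a+N^{-1/2}\|\eta\|_2\right)\leq C\sqrt{\frac{d}{kN}}.
\]
For some realization this holds at all points of a $1/2$-net of cardinality at most $5^d$. Because $\|V_k\cdot\|_{2r}$ is a norm, for that realization
\[
\max_{u\in S^{d-1}}\|V_ku\|_{2r}^2\leq\frac{C_2d}{kN}.
\]

If $\rho^2\geq C_2/N$, take the smallest $k$ for which the right hand side is at most $\rho^2$. Then $k\leq d$, and there are $kN\leq N+C_2d\rho^{-2}$ rows. If $\rho^2<C_2/N$, take $k=d$, repeat every row $p$ times and divide by $\sqrt p$. This preserves (G1) and multiplies $\|\cdot\|_{2r}^2$ by $p^{-(r-1)/r}$. Hence (G2) holds for $p=\lceil(C_2/(N\rho^2))^{r/(r-1)}\rceil$, and since $N\geq d^{r-1}$, there are $dNp\leq C\rho^{-2r/(r-1)}$ rows.

\subsection{Condition (G3)}

The following is a form of the classical fact that a basis of a real number field is badly approximable (see \cite[Chapter V]{Cas}). We include the proof because the dependence on the degree matters.

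\begin{Lemma}\label{lem:dio}
Let $J\geq9$, and let $\theta\in S^{J-1}$ be the positive multiple of $(2^{k/J})_{k=0}^{J-1}$. For every $s\neq0$,
\[
\sum_{k=0}^{J-1}\sin^2(s\theta_k)\geq\frac13\min\left\{s^2,\ \frac1J|s|^{-2/(J-1)}\right\}.
\]
\end{Lemma}

\begin{proof}
Write $\omega=2^{1/J}$ and $\theta_k=\omega^k/A$, so that $J\leq A^2\leq4J$. Put $\tau=s/(\pi A)$ and $\omega^k\tau=n_k+\delta_k$, with integers $n_k$ and $|\delta_k|\leq1/2$. The sum in question is at least $4\|\delta\|_2^2$. If all $n_k$ vanish, then $4\|\delta\|_2^2=4s^2/\pi^2\geq s^2/3$.

Otherwise $|\tau|\geq1/4$, and $P(X)=\sum_kn_kX^{J-1-k}$ is a nonzero integer polynomial of degree less than $J$. Since $X^J-2$ is irreducible, the resultant $\prod_{\zeta^J=1}P(\zeta\omega)$ is a nonzero integer. Now
\[
P(\zeta\omega)=\tau\omega^{J-1}\sum_{k=0}^{J-1}\zeta^k-\sum_{k=0}^{J-1}\delta_k(\zeta\omega)^{J-1-k}.
\]
For $\zeta\neq1$ the first sum vanishes, and $|P(\zeta\omega)|\leq A\|\delta\|_2$. Also, $|P(\omega)|\leq2J|\tau|+J\leq6J|\tau|\leq2\sqrt J|s|$. Therefore $2\sqrt J|s|(A\|\delta\|_2)^{J-1}\geq1$, and
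\[
4\|\delta\|_2^2\geq\frac1J(4J)^{-1/(J-1)}|s|^{-2/(J-1)}\geq\frac1{3J}|s|^{-2/(J-1)}.\qedhere
\]
\end{proof}

Let $V$ be any isometry satisfying (G1) and (G2). Put $J=4r+1$ and $\Gamma u=Vu\otimes\theta$. Since $\|\Gamma u\|_p=\|Vu\|_p\|\theta\|_p$ and $\|\theta\|_{2r}\leq1$, the map $\Gamma$ is an isometry satisfying (G1) and (G2).

Let $v\in VS^{d-1}$ and $|\xi|\leq\rho^{-2r}$. Then $|v_i|\leq\rho$, and $|\xi v_i|^{-2/(J-1)}\geq\rho$ whenever $\xi v_i\neq0$. By Lemma \ref{lem:dio},
\[
\sum_{i,k}\sin^2(\xi v_i\theta_k)\geq\frac13\sum_i\min\left\{\xi^2v_i^2,\frac\rho J\right\}\geq\frac13\sum_iv_i^2\min\left\{\xi^2,\frac1{J\rho}\right\}.
\]
As $J\leq5r$ and $\|v\|_2=1$, this is (G3), and Proposition \ref{prop:good} follows. \qed

\section{The expectation is almost constant---proof of Theorem \ref{thm:exp}}\label{sec:exp}

\subsection{Highlights of the proof}

An additive estimate on the distance between the laws of $S_x$ and $S_y$, combined with (F1), would lose a factor of $\sqrt{n/d^\ast(K)}$. To lose only logarithms, we need an estimate that is small \emph{relative to the tail} of $S_y$.

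We therefore compare $\E(S_x-t)_+$ and $\E(S_y-t)_+$ by Laplace inversion along the vertical line through the saddle point. Near the real axis, the two Laplace transforms agree to high order by (G1) and (G2). Further away, both are small by (G3). The outcome is that a truncation of $S_x$ is dominated in the convex order by a small perturbation of $S_y$, and (F3) transfers this to every norm.

In what follows, $M_x(z)=\E e^{zS_x}=\prod_i\cosh(zx_i)$ for $z\in\mathbb C$.

\subsection{A tail estimate and the proof of \eqref{eq:exp-lower}}

The first lemma is an application of Cram\'er's change of measure.

\begin{Lemma}\label{lem:tail}
There is an absolute constant $c_0\leq1/4$ for which the following holds. Let $y\in S^{m-1}$ with $\|y\|_\infty\leq\rho\leq c_0$, and let $0\leq t\leq c_0/\rho$. There is $\lambda$ with $1\leq\lambda\leq\frac43\max\{1,t\}$ such that
\begin{equation}\label{eq:tail1}
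\E S_y\IND_{\{S_y>t\}}\geq cM_y(\lambda)e^{-\lambda t}.
\end{equation}
Moreover,
\begin{equation}\label{eq:tail2}
\PP(S_y>t)\geq ce^{-2t^2}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $s=\max\{1,t\}\leq c_0/\rho$. For $0\leq\lambda\leq1/\rho$ we have $\frac34\lambda\leq\sum_iy_i\tanh(\lambda y_i)\leq\lambda$. Hence this sum equals $s$ for some $\lambda\in[s,4s/3]$.

Let $Q$ be the probability measure with density $e^{\lambda S_y}/M_y(\lambda)$. Under $Q$ the signs are independent, and $S_y$ has mean $s$ and variance $\sum_iy_i^2\cosh^{-2}(\lambda y_i)\in[2/5,1]$. The centred summands are bounded by $2\rho$. By the Berry-Esseen theorem,
\[
Q\left(s<S_y\leq s+\frac1\lambda\right)\geq\PP\left(0<g\leq\frac1\lambda\right)-C\rho\geq\frac1{5\lambda}-C\rho\geq\frac1{10\lambda},
\]
where the last step holds for small $c_0$ because $\lambda\rho\leq4c_0/3$. Therefore
\[
s\,\PP(S_y>s)=sM_y(\lambda)\,\E_Qe^{-\lambda S_y}\IND_{\{S_y>s\}}\geq\frac{s}{10\lambda}M_y(\lambda)e^{-\lambda s-1}\geq cM_y(\lambda)e^{-\lambda t},
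\]
as $\lambda(s-t)\leq4/3$. This implies \eqref{eq:tail1}. Since $M_y(\lambda)\geq1$, it also gives $\PP(S_y>t)\geq cs^{-1}e^{-4st/3}$, from which \eqref{eq:tail2} follows.
\end{proof}

For the rest of this section, set $c_1=c_0^2/4$ and $t_0=c_0/\rho$, and assume that $\Gamma$, $x$ and $y$ are as in Theorem \ref{thm:exp}. Then $\|x\|_\infty,\|y\|_\infty\leq\rho\leq c_0$ and
\begin{equation}\label{eq:t0}
t_0^2\geq4\ell .
\end{equation}

\begin{proof}[Proof of \eqref{eq:exp-lower}]
The variable $U=\frac12g\IND_{\{|g|\leq2t_0\}}$ is bounded by $t_0$ and satisfies $\PP(|U|>t)\leq2e^{-2t^2}$. By \eqref{eq:tail2} and (F2), $\cE(U)\leq C\cE(S_y)$. On the other hand, (F1), the Cauchy-Schwarz inequality and \eqref{eq:t0} give
\[
\cE(g-2U)\leq e^{\ell/2}\|g\|_{L_4}\PP(|g|>2t_0)^{1/4}\leq2e^{\ell/2-t_0^2/2}\leq\frac12 .
\]
Since $\cE(g)=1$, we conclude that $\cE(U)\geq1/4$.
\end{proof}

\subsection{Comparison of two Bernoulli sums}

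\begin{Lemma}\label{lem:compare}
Let $\kappa=(Cr^2\rho)^{2r}$ for a sufficiently large absolute constant $C$. For $0\leq t\leq t_0$,
\[
\left|\E(S_x-t)_+-\E(S_y-t)_+\right|\leq\kappa(1+t)^{2r-2}\,\E S_y\IND_{\{S_y>t\}}.
\]
\end{Lemma}

\begin{proof}
Let $\lambda$ be given by Lemma \ref{lem:tail} for $y$ and $t$, so that $1\leq\lambda\leq1/(2\rho)$. Write $z=\lambda+i\xi$. For every real $a$ we have $a_+=\frac1{2\pi}\int_\R e^{za}z^{-2}\,d\xi$. By Fubini's theorem and \eqref{eq:tail1}, it suffices to show that
\begin{equation}\label{eq:integral}
\int_\R\frac{|M_x(z)-M_y(z)|}{M_y(\lambda)\,|z|^2}\,d\xi\leq(Cr^2\rho)^{2r}(1+t)^{2r-2}.
\end{equation}

We need two estimates. The coefficients in the expansion $\log\cosh z=\sum_{j\geq1}a_jz^{2j}$ satisfy $\sum_j|a_j|=-\log\cos1<1$. Hence, for $|z|\leq1/\rho$,
\[
M_x(z)=e^{H_x(z)},\qquad H_x(z)=\sum_{j\geq1}a_j\|x\|_{2j}^{2j}z^{2j},
\]
and similarly for $y$. By (G1), the terms with $j<r$ are the same for $x$ and $y$. For $j\geq r$, both $\|x\|_{2j}$ and $\|y\|_{2j}$ are at most $\rho$ by (G2). Thus $|H_x(z)-H_y(z)|\leq(\rho|z|)^{2r}$. In particular $M_x(\lambda)\leq eM_y(\lambda)$, and
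\begin{equation}\label{eq:near}
|M_x(z)-M_y(z)|\leq(\rho|z|)^{2r}\max\{|M_x(z)|,|M_y(z)|\}\qquad\text{if }|z|\leq1/\rho .
\end{equation}

Next, $|\cosh(a+ib)|^2=\cosh^2a-\sin^2b$, so $|\cosh(a+ib)|\leq\cosh(a)\exp(-\frac15\sin^2b)$ when $|a|\leq1$. Set $T=1/(5r\rho)$. By (G3),
\begin{equation}\label{eq:decay}
\frac{\max\{|M_x(z)|,|M_y(z)|\}}{eM_y(\lambda)}\leq
\begin{cases}
\exp\left(-\min\{\xi^2,T\}/15\right)&\text{if }|\xi|\leq\rho^{-2r},\\
1&\text{otherwise.}
\end{cases}
\end{equation}

Note that $\sqrt T\leq1/(2\rho)\leq\rho^{-2r}$, and split the integral in \eqref{eq:integral} into three parts.

If $|\xi|\leq\sqrt T$, then $|z|\leq1/\rho$ and $|z|\leq\lambda(1+|\xi|)$. By \eqref{eq:near} and \eqref{eq:decay}, this range contributes at most
\[
e\rho^{2r}\lambda^{2r-2}\int_\R(1+|\xi|)^{2r-2}e^{-\xi^2/15}\,d\xi\leq(Cr)^r\rho^{2r}(1+t)^{2r-2}.
\]

Since $\int_\R|z|^{-2}d\xi\leq\pi$ and $e^{-a}\leq(2r/a)^{2r}$ for $a>0$, the range $\sqrt T<|\xi|\leq\rho^{-2r}$ contributes at most
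\[
2e\pi e^{-T/15}\leq2e\pi(150r^2\rho)^{2r}.
\]

Finally, the range $|\xi|>\rho^{-2r}$ contributes at most $4e\rho^{2r}$. This proves \eqref{eq:integral}.
\end{proof}

\subsection{Proof of \eqref{eq:exp-osc}}

Let $h(s)=s(1+|s|)^{2r-2}$, and consider the symmetric variables
\[
U=\max\{-t_0,\min\{S_x,t_0\}\},\qquad V=S_y+\kappa h(S_y).
\]
For $0\leq t\leq t_0$, Lemma \ref{lem:compare} gives
\begin{align*}
\E(V-t)_+&\geq\E(V-t)\IND_{\{S_y>t\}}\geq\E(S_y-t)_++\kappa(1+t)^{2r-2}\,\E S_y\IND_{\{S_y>t\}}\\
&\geq\E(S_x-t)_+\geq\E(U-t)_+ .
\end{align*}
For $t>t_0$ we have $\E(U-t)_+=0$. Hence $\cE(U)\leq\cE(V)$ by (F3), and
\begin{equation}\label{eq:split}
\cE(S_x)\leq\cE(S_y)+\kappa\,\cE(h(S_y))+\cE(S_x-U).
\end{equation}

Integrating the tail bound in (F4) gives $\E(S_x-U)^2\leq4e^{-t_0^2/2}$. By (F1) and \eqref{eq:t0},
\[
\cE(S_x-U)\leq2e^{\ell/2-t_0^2/4}\leq2e^{-t_0^2/8}\leq2\left(\frac{8r}{t_0^2}\right)^r\leq(Cr\rho^2)^r.
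\]

To bound $\cE(h(S_y))$, split $h(S_y)$ according to whether $|S_y|\leq2\sqrt\ell$. Applying (F2) to the first part and (F1) to the second,
\[
\cE(h(S_y))\leq(1+2\sqrt\ell)^{2r-2}\cE(S_y)+e^{\ell/2}\|h(S_y)\|_{L_4}\PP(|S_y|>2\sqrt\ell)^{1/4}.
\]
By (F4), $\cE(S_y)\leq2$, $\|h(S_y)\|_{L_4}\leq(1+\sqrt{8r})^{2r}$, and the last probability is at most $2e^{-2\ell}$. Thus $\cE(h(S_y))\leq(Cr\ell)^r$.

Substituting into \eqref{eq:split} yields $\cE(S_x)-\cE(S_y)\leq(C_1r^5\rho^2\ell)^r$. Exchanging $x$ and $y$ completes the proof. \qed

\section{A lower bound on the intermediate dimension---proofs of Theorems \ref{thm:lower} and \ref{thm:main}}

For a subspace $H\subset\R^m$, write $S(H)=H\cap S^{m-1}$.

\subsection{A norm that detects a cumulant}

The empirical characteristic function of the coordinates of $Dx$ is close to $\prod_i\cos(\xi x_i)$. Its logarithm is a sum over $i$, and a finite difference of order $r$ in the variable $\xi^2$ removes all the cumulants of order less than $2r$. We use this expression to perturb the Euclidean norm.

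\begin{Lemma}\label{lem:norm}
For every $r\geq2$ there are $\beta\geq(c/r)^r$ and a continuous function $\psi$ on $[-1,1]$ with
\[
\beta t^{2r}\leq\psi(t)\leq2\beta t^{2r}
\]
for which the following holds. The function $\Psi(x)=\sum_i\psi(x_i)$ is at most $0.1$ on $S^{m-1}$ for every $m$. For every $n\geq2$ there is a norm on $\R^n$ with $0.9\|z\|_2\leq\|z\|\leq1.1\|z\|_2$ such that for every $m$ and every subspace $H\subset\R^m$,
\begin{equation}\label{eq:approx}
\E\sup_{x\in S(H)}\left|\frac{\|Dx\|}{\sqrt n}-1-\Psi(x)\right|\leq C\sqrt{\frac{\dim H}{n}}.
\end{equation}
\end{Lemma}

\begin{proof}
For $0\leq k\leq r$ let
\[
\xi_k=\frac{\sqrt k}{r},\qquad b_k=\frac{(-1)^{r-k}}{10\cdot2^r}\binom rk,\qquad f_k(w)=\frac1n\sum_{j=1}^n\cos(\xi_k\sqrt n\,w_j).
\]
Then $\sum_k|b_k|=0.1$ and $\xi_k^2\leq1/2$. The gradient and the Hessian of $f_k$ have norm at most $1$ on $\R^n$, and $3/4\leq f_k\leq1$ on $S^{n-1}$ because $\cos a\geq1-a^2/2$. Define
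\[
\Phi(w)=-\sum_{k=0}^rb_k\log f_k(w)\quad(w\in S^{n-1}),\qquad\|z\|=\|z\|_2\left(1+\Phi\left(\frac z{\|z\|_2}\right)\right).
\]
The function $\Phi$ is even and $|\Phi|\leq0.1$. Along a great circle parametrized by arc length, $|f_k'|\leq1$ and $|f_k''|\leq2$. Hence $|(\log f_k)''|\leq5$ and $(1+\Phi)+\Phi''>0$. This is the criterion for convexity of a positively homogeneous function on a plane, so $\|\cdot\|$ is a norm.

Next, let $s_j=\pi^2(j-\frac12)^2$, and for $0\leq s\leq1$ and $|t|\leq1$ set
\[
\varphi(s)=-\log\cos\sqrt s=-\sum_{j\geq1}\log\left(1-\frac s{s_j}\right),\qquad\psi(t)=\sum_{k=0}^rb_k\,\varphi\left(\frac{kt^2}{r^2}\right).
\]
By the mean value theorem for finite differences, there is $s\in[0,1/r]$ for which
\[
\psi(t)=\frac{t^{2r}}{10\cdot2^rr^{2r}}\,\varphi^{(r)}(s),\qquad\text{and}\qquad\varphi^{(r)}(s)=(r-1)!\sum_{j\geq1}(s_j-s)^{-r}.
\]
Since $s_j>2$ and $(1-\frac1{2r})^r\geq\frac12$, we have $\varphi^{(r)}(0)\leq\varphi^{(r)}(s)\leq2\varphi^{(r)}(0)$. The bounds on $\psi$ follow with $\beta=\varphi^{(r)}(0)/(10\cdot2^rr^{2r})$, and $\beta\geq(c/r)^r$ because $\varphi^{(r)}(0)\geq(r-1)!\,3^{-r}$. For $x\in S^{m-1}$,
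\[
\Psi(x)=-\sum_{k=0}^rb_k\log\E\cos(\xi_kS_x),\qquad\text{with}\quad\frac34\leq\E\cos(\xi_kS_x)\leq1.
\]
In particular, $\Psi\leq0.1$.

It remains to prove \eqref{eq:approx}. Put
\[
\delta=\sup_{x\in S(H)}\left|\frac{\|Dx\|_2}{\sqrt n}-1\right|,\qquad\delta_k=\sup_{x\in S(H)}\left|f_k\left(\frac{Dx}{\sqrt n}\right)-\E\cos(\xi_kS_x)\right|.
\]
The projections of the rows of $D$ onto $H$ are independent, isotropic and subgaussian. The standard estimate on singular values \cite[Theorem 4.6.1]{Ver} gives $\E\delta\leq C\sqrt{\dim H/n}$. Symmetrization and the contraction inequality \cite[Theorem 4.12]{LT}, applied to the $1$-Lipschitz function $a\mapsto\cos(\xi_ka)-1$, give $\E\delta_k\leq4\sqrt{\dim H/n}$.

Let $x\in S(H)$ and $z=Dx/\sqrt n$. If $z\neq0$, put $w=z/\|z\|_2$. Then $\|w-z\|_2\leq\delta$, and so $|f_k(w)-\E\cos(\xi_kS_x)|\leq\delta+\delta_k$. As the logarithm is $\frac43$-Lipschitz on $[\frac34,1]$,
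\[
\big|\|z\|-1-\Psi(x)\big|\leq1.1\,\delta+|\Phi(w)-\Psi(x)|\leq1.1\,\delta+\frac43\sum_{k=0}^r|b_k|(\delta+\delta_k).
\]
If $z=0$, then $\delta\geq1$ and the same final bound holds. Taking expectations proves \eqref{eq:approx}.
\end{proof}

\begin{Remark}\label{rem:CLT}
Consider this norm for $r=2$, and let $n\to\infty$. By the law of large numbers, $\log f_k(G/\|G\|_2)\to-\xi_k^2/2$, which is linear in $k$. Hence $\E\|G\|/\sqrt n\to1$, and for every $x\in S^{m-1}$,
\[
\frac{\E\|Dx\|}{\E\|G\|}\longrightarrow1+\Psi(x)\geq1+\beta\|x\|_4^4\geq1+\frac\beta m .
\]
In view of (F5), for large $n$ no isometry $\Gamma$ satisfies \eqref{eq:DM} with $\Lambda=\E\|G\|$ and high probability unless $m\geq c/\eps$.
\end{Remark}

\subsection{Proof of Theorem \ref{thm:lower}}

The Euclidean structure on the section is not prescribed, so we must show that $\|x\|_{2r}^{2r}$ is far from every quadratic form, and not only from constants. To that end we use two measures that no quadratic form can tell apart.

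\begin{Lemma}\label{lem:welch}
Let $E\subset\R^m$ be a $d$-dimensional subspace, where $m\leq W(d,r)/6$. Let $b>0$, and let $f$ be a continuous function on $S(E)$ with $b\|x\|_{2r}^{2r}\leq f(x)\leq3b\|x\|_{2r}^{2r}$. Then for every quadratic form $q$ on $E$,
\[
\sup_{x\in S(E)}|f(x)-q(x)|\geq\frac b4\left(\frac dm\right)^r.
\]
\end{Lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto $E$. Put $v_i=Pe_i$ and $\alpha_i=\|v_i\|_2^2$, so that $\sum_iv_i\otimes v_i=P$ and $\sum_i\alpha_i=d$. Let $\mu$ be the uniform probability measure on $S(E)$, and let $\nu$ be the probability measure that puts mass $\alpha_i/d$ at $v_i/\|v_i\|_2$ for each $i$ with $v_i\neq0$. Both have second moment matrix $P/d$. Hence $\int q\,d\mu=\int q\,d\nu$.

Set $A=d^{-1}\sum_i\alpha_i^{r+1}$. By Jensen's inequality, $A\geq(d/m)^r$. The $i$-th coordinate of $v_i/\|v_i\|_2$ is $\sqrt{\alpha_i}$, and therefore $\int\|x\|_{2r}^{2r}\,d\nu\geq A$. On the other hand, $x_i=\inr{x,v_i}$ on $E$, and by Chebyshev's sum inequality,
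\[
\int\|x\|_{2r}^{2r}\,d\mu=\frac1{W(d,r)}\sum_{i=1}^m\alpha_i^r\leq\frac{mA}{W(d,r)}\leq\frac A6 .
\]
It follows that $2\sup|f-q|\geq\int f\,d\nu-\int f\,d\mu\geq bA/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Use the norm from Lemma \ref{lem:norm}. If the constant $c$ in the theorem is small enough, then $\eps\leq1/2$ and
\begin{equation}\label{eq:eps}
16\,\eps<\beta(d/m)^r.
\end{equation}
Let $H=\R^m$ for the first assertion and $H=\Gamma\R^d$ for the second. By Markov's inequality, the supremum in \eqref{eq:approx} is at most $\eps$ outside an event of probability at most $C\eps^{-1}\sqrt{\dim H/n}$.

Suppose that the supremum is at most $\eps$, and that $DH$ contains a $d$-dimensional, $(1+\eps)$-Euclidean subspace. That subspace is $DE$ for some $d$-dimensional $E\subset H$, and there is a quadratic form $q$ on $E$ with $q(x)\leq\|Dx\|^2/n\leq(1+\eps)^2q(x)$. For $x\in S(E)$ we have $\|Dx\|/\sqrt n\leq1.6$, and so
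\[
\left|(1+\Psi(x))^2-q(x)\right|\leq2.7\,\eps+2\cdot1.6^2\,\eps\leq8\eps .
\]
The function $f=(1+\Psi)^2-1$ lies between $2\Psi$ and $2.1\Psi$. It therefore satisfies the hypothesis of Lemma \ref{lem:welch} with $b=2\beta$. Applying the lemma to the quadratic form $q(x)-\|x\|_2^2$ gives $8\eps\geq\frac\beta2(d/m)^r$, which contradicts \eqref{eq:eps}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Since $\E\|G\|_2\geq\sqrt{2n/\pi}$, the norm in Theorem \ref{thm:lower} has $d^\ast(K)\geq(9/11)^2\cdot2n/\pi\geq n/3$. Letting $n\to\infty$ in that theorem shows that for every $r\geq2$,
\begin{equation}\label{eq:m-lower}
m(d,\eps)\geq\min\left\{\frac{W(d,r)}6,\ \frac{cd}{r}\,\eps^{-1/r}\right\}.
\end{equation}
Clearly also $m(d,\eps)\geq d$. In the other direction, apply Theorem \ref{thm:upper} with $\ell=3$ and with $\eps/4$ in place of $\eps$. For large $n$ it covers all norms with $d^\ast(K)\geq n/3$, and \eqref{eq:DM} then implies that $D\Gamma\R^d$ is $d$-dimensional and $(1+\eps)$-Euclidean.

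\medskip
\noindent\underline{Proof of \eqref{eq:stairs}.}
Taking $r=2$ and $r=3$ in \eqref{eq:m-lower} gives
\[
m(d,\eps)\geq c\min\{d^2,d\eps^{-1/2}\}\qquad\text{and}\qquad m(d,\eps)\geq c\min\{d^3,d\eps^{-1/3}\}.
\]
If $\eps\geq d^{-2}$, then $\eps^{-1}\leq d\eps^{-1/2}$, and (a) gives $m(d,\eps)\leq Cd\eps^{-1/2}$. If $\eps\geq d^{-6}$, then $\eps^{-1/2}\leq d\eps^{-1/3}$, and (b) gives $m(d,\eps)\leq C(d^2+d\eps^{-1/3})$. The bounds match in each of the three ranges.

\medskip
\noindent\underline{Proof of \eqref{eq:global}.}
Write $m=m(d,\eps)$, $L=\log(1/\eps)$ and
\[
\gamma(r)=\log\binom{d+r}r=\sum_{j=1}^r\log\left(1+\frac dj\right),
\]
and let $\Theta$ be the minimum in \eqref{eq:global}. The summands decrease, so $\gamma(r+1)\leq\gamma(2r)\leq2\gamma(r)$. Also, $\gamma(r)\geq\log(r+1)$. Hence (c) gives $\log m\leq C(\gamma(r)+L/r)$ for every $r\geq2$, that is, $\log m\leq C\Theta$.

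For the reverse inequality, note that for $j\geq0$,
\[
\left(\frac{d+2j}{2j+1}\right)^4\geq\left(1+\frac{d}{4(j+1)}\right)^4\geq1+\frac d{j+1}.
\]
Thus $\log W(d,r)\geq\gamma(r)/4$. By \eqref{eq:m-lower} there is an absolute constant $C_3$ such that
\[
L\geq C_3\,r\gamma(r)\quad\text{implies}\quad\log m\geq\frac{\gamma(r)}4-\log6,
\]
and then $\gamma(r)\leq C\log m$ because $m\geq2$. If some $r\geq2$ satisfies $L\geq C_3r\gamma(r)$, take the largest one. Then
\[
\Theta\leq\gamma(r+1)+\frac L{r+1}\leq(1+C_3)\gamma(r+1)\leq C\log m .
\]
If there is no such $r$, then $\Theta\leq(1+C_3)\gamma(2)\leq C\log d\leq C\log m$. \qed

\end{document}
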